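# Frozen-Target Operators without Contraction Slack: Refresh Period versus Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frozen-target schemes, such as temporal-difference (TD) learning with a target network, update a working variable against a copy that is refreshed every $K$ steps. For a general update map, convergence is known when its Lipschitz constants in the two copies sum to less than one, a condition in which $K$ plays no role. We ask what happens when they sum to exactly one, and find that the refresh schedule then decides. A constant period $K$ gives convergence for every norm on $\mathbb R^d$ and every such map with a fixed point if and only if $K>d$. We extend this criterion to all bounded schedules. In particular, a bounded schedule drives the residual to its infimum in every normed space if and only if it is not eventually periodic. Independent random periods give a dimension-free residual of order $t^{-1/2}$ after $t$ refreshes, which no schedule can improve. In the Euclidean norm, every constant $K\ge2$ admits a finite-time bound with sampling error that needs no contraction slack.

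**Index Terms:** target networks, bootstrapping, nonexpansive operators, asymptotic regularity

## 1. Introduction

Value functions in reinforcement learning are commonly learned by bootstrapping from an older estimate, the target network [2]. The user must choose when to refresh that estimate, and the usual choice is a fixed period $K$. In this work, we determine which refresh schedules force convergence when contraction alone does not.

Analyses of target networks typically use linear approximation, gradient structure or discounting [3–7]. Van der Werf, Rozada and Marques [1] recently reduced the requirements on the mean update to two numbers: a contraction factor $q$ in the working variable and a Lipschitz constant $L_\theta$ in the target. Their guarantee needs $q+L_\theta<1$, whatever the period, and degenerates as the sum approaches one. Undiscounted dynamic programming and proximal-point methods for merely convex problems lie on the boundary $q+L_\theta=1$. The classical tool there is the Krasnosel'skiĭ–Mann theory [8–11], but it requires the update to be an explicit convex combination. Section 2.3 compares these works with ours.

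We ask whether *freezing the target can itself do the work of averaging*. Our contributions are:

**C1)** An exact classification of the bounded refresh schedules that guarantee convergence when $q+L_\theta\le1$. For a constant period in dimension $d$, the criterion is $K>d$.

**C2)** A finite-time bound for random periods, valid in every normed space, whose noiseless rate is optimal among all schedules.

**C3)** A finite-time bound without slack in the setting of [1], with the Euclidean norm and a constant period $K\ge2$.

Section 2 states and proves these results. Section 3 illustrates them on two examples that can be solved exactly.

## 2. Convergence results without slack

Let $T_\theta(w)$ be the update of the working variable $w$ under the target $\theta$. Two difficulties appear on the boundary.

*a)* Both extreme periods can fail on the same problem. For $p=1-q$ and $T_\theta(w)=(-qw_1-p\theta_1,\ qw_2-p\theta_2)$, the choice $K=1$ flips the first coordinate forever. Solving the inner problem exactly, $K=\infty$, flips the second.

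*b)* The update need not be a sum of a term in $w$ and a term in $\theta$, so nothing cancels when two iterates are subtracted.

We therefore work only with distances between iterates, and track how the schedule changes the time lag between two of them.

**Notation and scheme.** Let $(X,\|\cdot\|)$ be a nonzero real normed space. A *schedule* is a sequence of positive integers $K_0,K_1,\dots$, with refresh times $n_t=K_0+\dots+K_{t-1}$. Let $\tau(n)$ be the last refresh time not exceeding $n$, and let $k(n)=n-\tau(n)$ be the age of the target. From a deterministic $x_0$, the scheme is

$$x_{n+1}=T_{x_{\tau(n)}}(x_n)+\varepsilon_n,\qquad \theta_t:=x_{n_t}, \tag{1}$$

where $\varepsilon_n$ is the sampling error and $e_n:=\|\varepsilon_n\|$. The *residual* is $R(\theta):=\|T_\theta(\theta)-\theta\|$, and a *fixed point* is a zero of $R$.

Two integers govern convergence.

- The *cycle length* $P$ of the schedule is the least $\ell\ge1$ such that $k(n+\ell)=k(n)$ for all large $n$. We set $P=\infty$ if there is none, that is, if the schedule is not eventually periodic. A constant period has $P=K$, and the schedule $1,2,1,2,\dots$ has $P=3$.
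- For $\dim X=d<\infty$, the *flatness* $f$ of the norm is the largest number of affinely independent points in a convex subset of the unit sphere (cf. [14]). Always $1\le f\le d$. Strictly convex norms have $f=1$, and polyhedral norms have $f=d$.

**Assumptions.** The first assumption is in force throughout.

**Assumption 1 (Population operator).** There is $q\in(0,1)$ such that, with $p:=1-q$ and for all $w,w',\theta,\theta'\in X$,

$$\|T_\theta(w)-T_{\theta'}(w')\|\le q\|w-w'\|+p\|\theta-\theta'\|.$$

This is [1, Ass. 1] with $L_\theta\le 1-q$, in an arbitrary norm. For $D(m,n):=\|x_m-x_n\|$, it gives

$$D(m+1,n+1)\le qD(m,n)+pD(\tau(m),\tau(n))+e_m+e_n. \tag{2}$$

We compare distances with the clock $a_n:=\sum_{i<n}q^{k(i)}$. Since $p(a_n-a_{\tau(n)})=1-q^{k(n)}$, it satisfies

$$a_{n+1}=qa_n+pa_{\tau(n)}+1. \tag{3}$$

Our theorems are stated directly in terms of $e_n$. Their bounds on $e_n$ can be checked from the affine envelope of [1], to which we add a deterministic factor $\beta_n$ representing the batch size.

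**Assumption 2 (Noise envelope).** With $H_n$ denoting the schedule together with $\varepsilon_0,\dots,\varepsilon_{n-1}$,

$$\big(\mathbb E[e_n^2\mid H_n]\big)^{1/2}\le\beta_n\big(\kappa_0+\kappa_w\|x_n\|+\kappa_\theta\|x_{\tau(n)}\|\big).$$

Suppose Ass. 2 holds and $\theta^\star$ is a fixed point. Condition on the schedule, and put $\kappa=\kappa_w+\kappa_\theta$, $b_n=\max_{i\le n}(\mathbb E\|x_i-\theta^\star\|^2)^{1/2}$ and $z_n=\kappa_0+\kappa(\|\theta^\star\|+b_n)$. Minkowski's inequality gives $(\mathbb Ee_n^2)^{1/2}\le\beta_nz_n$ and $b_{n+1}\le b_n+\beta_nz_n$. Hence $z_{n+1}\le(1+\kappa\beta_n)z_n$, and

$$(\mathbb Ee_n^2)^{1/2}\le\beta_nz_0\exp\Big(\kappa\sum_{i<n}\beta_i\Big). \tag{4}$$

In particular, $\sum_n\beta_n<\infty$ implies $\sum_ne_n<\infty$ almost surely.

### 2.1. Particularization to value learning with a frozen target

Consider a finite Markov decision process with state set $\mathcal S$, rewards $r(s,u)$ and discount factor $\gamma\le1$. Split the transition kernel of action $u$ as $qQ_u+pQ'_u$, with $Q_u$ and $Q'_u$ stochastic. Bootstrapping the first part from the working copy and the second from the target gives

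$$T_\theta(w)(s)=\max_u\big\{r(s,u)+\gamma q\,(Q_uw)(s)+\gamma p\,(Q'_u\theta)(s)\big\}. \tag{5}$$

For $Q_u=Q'_u$, this is value iteration on the surrogate problem of [13].

Every entry of $T_\theta(w)-T_{\theta'}(w')$ lies between $\gamma[q\min(w-w')+p\min(\theta-\theta')]$ and the same expression with maxima. Thus Ass. 1 holds in the maximum norm. It also holds in the span norm on functions modulo constants, a space of dimension $|\mathcal S|-1$. For $\gamma=1$, the fixed points in that space are the solutions of the average-reward optimality equation. Whenever one exists, Thm. 1 below gives convergence modulo constants for every constant period $K\ge|\mathcal S|$, even if the process is periodic.

The proximal step $T_\theta(w)=w-\alpha(\nabla g(w)+\lambda(w-\theta))$, with $\lambda>0$, is another instance. If $g$ is convex and $L$-smooth and $0<\alpha<1/(L+\lambda)$, it satisfies Ass. 1 in the Euclidean norm with $p=\alpha\lambda$.

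### 2.2. Main results

We begin with the classification of schedules.

**Theorem 1 (Cycle length versus dimension).** *Fix $q\in(0,1)$ and a schedule with $K_t\le\bar K$ for all $t$.*

*(a) Suppose Ass. 1 holds and $\sum_ne_n<\infty$. If $P=\infty$, or if $\dim X<\infty$ and $P>f$, then*

$$R(\theta_t)\to\inf_{y\in X}R(y).$$

*If moreover $\dim X<\infty$ and a fixed point exists, then $x_n$ converges to a fixed point.*

*(b) If $P\le d$, there is an operator on $(\mathbb R^d,\|\cdot\|_\infty)$ that satisfies Ass. 1 and has a fixed point, and an initial point, such that the noiseless iterates do not converge and $\inf_tR(\theta_t)>0$. For a constant period, the operator is linear.*

Since $f\le d$, a bounded schedule works for all operators and all norms on $\mathbb R^d$ exactly when $P>d$. It works in all normed spaces exactly when it is not eventually periodic. Neither criterion involves $q$.

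*Proof.* For (a), we assume the residual stays above its infimum. Step 1 finds a longest lag $\ell$ over which the trajectory can be asymptotically straight. Steps 2 and 3 show that $P\le\ell\le f$. Step 4 treats the iterates, and Step 5 proves (b). Throughout, $o(1)$ denotes a term that vanishes as the time index grows.

*Step 1:* Let $s_n=D(n,n+1)$ and $\bar e_t=\sum_{n=n_t}^{n_{t+1}}e_n$. While the target is frozen, (2) gives

$$s_{n_t+k}\le q^ks_{n_t}+2\bar e_t,\qquad 0\le k<K_t.$$

At the next refresh, (2) and the triangle inequality give

$$s_{n_{t+1}}\le qs_{n_{t+1}-1}+p\sum_{k<K_t}s_{n_t+k}+\bar e_t\le s_{n_t}+3\bar K\bar e_t. \tag{6}$$

As $\sum_t\bar e_t<\infty$, the sequence $s_{n_t}$ has a limit $c$. Since $|R(\theta_t)-s_{n_t}|\le e_{n_t}$, also $R(\theta_t)\to c$. Moreover,

$$s_n\le c\,q^{k(n)}+o(1). \tag{7}$$

Suppose, for a contradiction, that $R(y)<c$ for some $y$. For $m\le n$, define the defect

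$$\delta(m,n):=c(a_n-a_m)-D(m,n).$$

By (2) and (3),

$$\delta(m+1,n+1)\ge q\,\delta(m,n)+p\,\delta(\tau(m),\tau(n))-e_m-e_n. \tag{8}$$

By (7), $\liminf_m\delta(m,m+j)\ge0$ for every $j\ge0$. Equality holds for $j=1$, as one sees along $m=n_t$.

This lower limit is positive for all large $j$. To see this, let $E_n=\sum_{i<n}e_i$. Ass. 1 gives

$$\|x_{n+1}-y\|\le q\|x_n-y\|+p\|x_{\tau(n)}-y\|+R(y)+e_n,$$

so (3) and induction yield $\|x_n-y\|\le\|x_0-y\|+R(y)a_n+E_n$. This proves the case $m=0$ of

$$D(m,n)\le2\|x_0-y\|+R(y)(a_n-a_m)+E_m+E_n,\qquad m\le n.$$

The general case follows by induction on $m$, using (2) and (3). Hence $\delta(m,m+j)$ is at least $(c-R(y))\,jq^{\bar K}$ minus a constant.

We may therefore let $\ell\ge1$ be the largest $j$ with $\liminf_m\delta(m,m+j)=0$. Write $\delta_m=\delta(m,m+\ell)$. By maximality, there is $\eta>0$ such that

$$\delta(m,m+j)\ge\eta\qquad\text{for }\ell<j\le\ell+\bar K\text{ and all large }m. \tag{9}$$

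The two targets used at times $m$ and $m+\ell$ are separated by the lag

$$\tau(m+\ell)-\tau(m)=\ell+k(m)-k(m+\ell)\in[0,\ell+\bar K]. \tag{10}$$

Their defect is thus at least $-o(1)$, and (8) gives

$$\delta_{m+1}\ge q\,\delta_m-o(1). \tag{11}$$

*Step 2:* We show that $P\le\ell$. Call an index $m$ *widening*, *neutral* or *narrowing* according as $k(m)$ is greater than, equal to or less than $k(m+\ell)$.

On an interval without widening indices, the age is nondecreasing along each residue class modulo $\ell$, and it increases at each narrowing index. Such an interval contains at most $\ell\bar K$ narrowing indices. So if there are finitely many widening indices, all large indices are neutral, and $P\le\ell$.

Suppose instead that there are infinitely many. Put $\mu_m=\min\{\delta_m,\delta_{\tau(m)}\}$, so that $\mu_m\ge-o(1)$. Since $\tau(m+1)\in\{\tau(m),m+1\}$, we have $\mu_{m+1}\ge\min\{\delta_{m+1},\delta_{\tau(m)}\}$. Then (8)–(11) give

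$$\begin{aligned}
\delta_{m+1}&\ge p\eta-o(1)&&\text{if $m$ is widening},\\
\mu_{m+1}&\ge\mu_m-e_m-e_{m+\ell}&&\text{if $m$ is neutral},\\
\mu_{m+1}&\ge q\mu_m-o(1)&&\text{if $m$ is narrowing}.
\end{aligned}$$

For large $m$, let $m'<m$ be the last widening index before $m$, and let $m''\in(m',m'+\bar K]$ be the next refresh time. Note that $m'\to\infty$ as $m\to\infty$. The first line and (11) give

$$\delta_i\ge q^{\bar K}p\eta-o(1),\qquad m'<i\le m''.$$

If $m>m''$, start from $\mu_{m''}=\delta_{m''}$ and apply the other two lines on $[m'',m)$. The neutral indices cost at most a tail of a convergent series, and at most $\ell\bar K$ indices are narrowing. In either case,

$$\delta_m\ge q^{(\ell+1)\bar K}p\eta-o(1).$$

This contradicts $\liminf_m\delta_m=0$. Hence $P\le\ell$, which settles the case $P=\infty$.

*Step 3:* Let $\dim X<\infty$. We show that $\ell\le f$. Choose $m_j\to\infty$ with $\delta_{m_j+\ell}\to0$. Reading (11) backwards gives $\delta_{m_j+i}\to0$ for $0\le i<\ell$. Pass to a subsequence along which, for each $0\le h<2\ell$, the age $k(m_j+h)$ is a constant $k_h$ and

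$$x_{m_j+h+1}-x_{m_j+h}\to\lambda_hu_h,\qquad \lambda_h:=cq^{k_h}>0.$$

By (7), this is possible and $\|u_h\|\le1$. The vanishing defects say that

$$\Big\|\sum_{h=i}^{i+\ell-1}\lambda_hu_h\Big\|=\sum_{h=i}^{i+\ell-1}\lambda_h,\qquad 0\le i<\ell.$$

Let $\varphi_i$ be a linear functional of norm one that attains the norm of this sum. Then $\varphi_i(u_h)=1$ for $i\le h<i+\ell$. For $i\ge1$ we have $\varphi_i(u_{i-1})\ne1$, because otherwise $\delta(m_j+i-1,m_j+i+\ell)\to0$, contrary to (9).

Thus $u_{i-1}$ is outside the affine hull of $u_i,\dots,u_{\ell-1}$ for each $1\le i<\ell$. The points $u_0,\dots,u_{\ell-1}$ are therefore affinely independent. They lie in $\{u:\|u\|\le1,\ \varphi_0(u)=1\}$, a convex subset of the unit sphere. So $P\le\ell\le f$, which contradicts $P>f$.

*Step 4:* For any fixed point $\theta^\star$ and any $n\ge n_t$, induction gives

$$\|x_n-\theta^\star\|\le\|\theta_t-\theta^\star\|+\sum_{i\ge n_t}e_i.$$

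In finite dimension, $(\theta_t)$ thus has a cluster point. If $R(\theta_t)\to0$, that point is a fixed point by continuity. Applying the last inequality to it shows that $x_n$ converges to it. This completes (a).

*Step 5:* Let $P\le d$, and let $N$ be a refresh time from which the age is $P$-periodic. Let $\varphi_N,\dots,\varphi_{N+P-1}$ now denote the first $P$ coordinate functionals, and extend them by $\varphi_{n+P}=-\varphi_n$. Define a linear operator $T^0$ by

$$\varphi_{n+1}\big(T^0_\theta(w)\big)=q\,\varphi_n(w)+p\,\varphi_{\tau(n)}(\theta),\qquad N\le n<N+P, \tag{12}$$

with all other coordinates equal to zero. It satisfies Ass. 1 in the maximum norm and fixes $0$. Since $\tau(n+P)=\tau(n)+P$, identity (12) holds for all $n\ge N$.

Run the noiseless scheme with $T^0$ from time $N$, taking $x_N$ to be the first basis vector. By induction, $\|x_n\|\le1$ and $\varphi_n(x_n)=1$ for all $n\ge N$. The first coordinate of $x_{N+jP}$ is therefore $(-1)^j$, and the iterates do not converge. For a constant period we can take $N=0$ and use $T^0$ itself.

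If $N>0$, we attach an initial segment. Put $\Lambda=1+2/q$ and $x_m=\Lambda^{N-m}x_N$ for $m<N$. Consider the assignments

$$(0,0)\mapsto0,\qquad (x_{\tau(n)},x_n)\mapsto x_{n+1}\quad(n\ge0).$$

They are $1$-Lipschitz for the metric $p\|\theta-\theta'\|+q\|w-w'\|$. Among the origin and the indices $n\ge N$, this holds because they agree with $T^0$. When an index $m<N$ is compared with a later index or with the origin, the outputs differ by at most $2\Lambda^{N-m-1}$. The $w$-inputs differ by at least $(\Lambda-1)\Lambda^{N-m-1}$, and $q(\Lambda-1)=2$.

A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space [15]. Extending each coordinate gives an operator that satisfies Ass. 1, fixes $0$ and has trajectory $(x_n)$. Finally, $R(\theta_t)$ is nonincreasing by (6), and it cannot tend to zero by Step 4. ∎

Part (b) rules out any dimension-free rate for a constant period. Random periods restore one.

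**Theorem 2 (Random periods, any norm).** *Suppose Ass. 1 holds and $\theta^\star$ is a fixed point. Let the $K_t$ be i.i.d. and not almost surely constant, with smallest possible value $K_{\min}$. For $t\ge1$, put*

$$v=(1-q^{K_{\min}})\operatorname{Var}(q^{K_0}),\qquad \psi_t=\frac{3p}{\sqrt{vt}}+\frac3{vt}.$$

*If $\mathbb E[e_n\mid\text{schedule}]\le\sigma$ for all $n\le n_t$, then*

$$\mathbb E\,R(\theta_t)\le2\psi_t\Big(\|\theta_0-\theta^\star\|+\frac{\sigma t}{p}\Big)+2\sigma. \tag{13}$$

*Conversely, for each $t\ge1$ there is a linear operator on the Euclidean plane, satisfying Ass. 1 and with a unique fixed point, for which every schedule has noiseless residual $R(\theta_t)\ge p\|\theta_0-\theta^\star\|/\sqrt{t+1}$.*

The noiseless bounds also match in their dependence on $p$. For $q\ge1/2$, let $K'$ be the least integer with $u:=q^{K'}\le1/2$, and choose each period from $\{K',2K'\}$ by a fair coin. Then $u>1/4$ and $v=u^2(1-u)^3/4\ge1/152$. The two bounds therefore agree up to an absolute constant for $t\ge p^{-2}$. With bounded periods and Ass. 2, taking $\beta_n=1/t$ in (4) gives $\sigma=O(1/t)$, and (13) remains $O(t^{-1/2})$.

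*Proof.* Step 1 reads (2) as a random walk of two time indices, which reduces the bound to the probability that they have not met. Step 2 shows that their clock difference fluctuates. Step 3 bounds that probability, and Step 4 proves the converse.

*Step 1:* Given the schedule, let a pair $(m,n)$ with $1\le m\le n$ move to $(m-1,n-1)$ with probability $q$, and *jump* to $(\tau(m-1),\tau(n-1))$ with probability $p$. Start at $(n_t,n_t+1)$ and stop when $m=0$. Equal indices stay equal, and $a_n-a_m$ is a martingale by (3).

The first index visits every earlier refresh time. Let $\nu_j$ be the second index when the first is at $n_{t-j}$, and put

$$M_j=p\,(a_{\nu_j}-a_{n_{t-j}}),\qquad \pi_j=\mathbb P(M_j>0),\qquad 0\le j\le t.$$

Here $\mathbb P$ includes the randomness of the schedule, and $M_0=p$. For the passage from $n_{t-j}$ to $n_{t-j-1}$, use a fresh infinite sequence of coins, and let $J_j$ be the position of the first coin that prescribes a jump. The passage takes $\min\{J_j,K_{t-j-1}\}$ moves, and $\mathbb EJ_j=1/p$.

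Let $\mathcal F_j$ be generated by $K_{t-1},\dots,K_{t-j}$ and the coins of the first $j$ passages. Moves and clock differences depend only on positions relative to refresh times. Hence $M_j$ and $\nu_j-n_{t-j}$ are $\mathcal F_j$-measurable, while $J_j$, $K_{t-j-1}$ and $\mathcal F_j$ are independent. Optional stopping, conditionally on $K_{t-j-1}$, shows that $(M_j)$ is a nonnegative $(\mathcal F_j)$-martingale.

Let $\bar D(m,n)=\mathbb E[D(m,n)\mid\text{schedule}]$. By (2), $\bar D$ is at most its average after one move plus $2\sigma\mathbf 1\{m<n\}$. By Ass. 1, (3) and induction, $\mathbb E[\|x_n-\theta^\star\|\mid\text{schedule}]\le\|\theta_0-\theta^\star\|+\sigma a_n$ for $n\le n_t+1$. At the end of the walk we thus have

$$\bar D(0,\nu_t)\le2\|\theta_0-\theta^\star\|\,\mathbf 1\{\nu_t>0\}+\sigma a_{\nu_t},$$

and $\mathbb Ea_{\nu_t}=\mathbb EM_t/p=1$. Since $R(\theta_t)\le D(n_t,n_t+1)+e_{n_t}$, we obtain

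$$\mathbb E\,R(\theta_t)\le2\|\theta_0-\theta^\star\|\,\pi_t+\frac{2\sigma}p\sum_{j<t}\pi_j+2\sigma. \tag{14}$$

*Step 2:* Let $V=\operatorname{Var}(q^{K_0})$. We claim that, on $\{M_j>0\}$,

$$\mathbb E\big[V\mathbf 1\{M_{j+1}=0\}+(M_{j+1}-M_j)^2\mid\mathcal F_j\big]\ge v. \tag{15}$$

Write $(m,n)=(n_{t-j},\nu_j)$ and $K=K_{t-j-1}$, and condition further on $J_j=g$, where $g\le K_{\min}$. The passage then ends at $(m-K,\tau(n-g))$. There are two cases, and $\mathcal F_j$ and $g$ determine which one holds.

If $n-g<m$, then $\tau(n-g)=m-K$, so $M_{j+1}=0$. If $n-g\ge m$, then $\tau(n-g)\ge m$ and

$$M_{j+1}-M_j=1-q^K-p\,(a_n-a_{\tau(n-g)}).$$

The last term is $\mathcal F_j$-measurable, so this increment has conditional second moment at least $V$. Each case contributes at least $V$, and $\mathbb P(J_j\le K_{\min})=1-q^{K_{\min}}$. This proves (15).

*Step 3:* For $h>1$, define the concave function

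$$F(x)=V\mathbf 1\{x>0\}+h^2-\max\{h-x,0\}^2,\qquad x\ge0.$$

By Jensen's inequality, $F(M_j)$ is a nonnegative supermartingale. The second index never increases, so $M_{j+1}\le M_j+1$. If $0<M_j\le h-1$, both $M_j$ and $M_{j+1}$ therefore lie in $[0,h]$, and the expected decrease of $F$ equals the left side of (15). Summing over $j$ gives

$$v\sum_{j<t}\mathbb P(0<M_j\le h-1)\le F(p)\le V+2hp.$$

Markov's inequality gives $\mathbb P(M_j>h-1)\le p/(h-1)$. Take $h=1+\sqrt{vt/2}$. Since $V\le1/4$ and $\pi_j$ is nonincreasing,

$$\pi_t\le\frac1t\sum_{j<t}\pi_j\le\frac{V+2p}{vt}+\frac{2\sqrt2\,p}{\sqrt{vt}}\le\psi_t.$$

Inserting this in (14) proves (13).

*Step 4:* On $\mathbb C$, take $T_\theta(w)=qw+p\omega\theta$, where $|\omega|=1$ and $|1-\omega|^2=4/(t+1)$. A period $K$ multiplies the target by $q^K+(1-q^K)\omega$. The squared modulus of this factor is $1-q^K(1-q^K)|1-\omega|^2\ge1-1/(t+1)$. Hence $|\theta_t|\ge e^{-1/2}|\theta_0|$, and $R(\theta_t)=p|1-\omega||\theta_t|\ge p|\theta_0|/\sqrt{t+1}$. ∎

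For the Euclidean norm, $f=1$ and Thm. 1 asks only for $K\ge2$. Our last result makes this quantitative.

**Theorem 3 (Constant period, Euclidean norm).** *Let $X$ be a Hilbert space, let Ass. 1 hold with a fixed point $\theta^\star$, and let $K_t=K\ge2$. Suppose $\mathbb E[\varepsilon_n\mid H_n]=0$ and $\mathbb Ee_n^2\le\sigma^2$ for $n<(N+1)K$. Then, with $C=\frac1p+\frac1{pq}+\frac p{q^K}$,*

$$\Big(\frac1N\sum_{t=1}^N\mathbb E\,R(\theta_t)^2\Big)^{1/2}\le\sqrt{\frac{2C}N}\,\|\theta_0-\theta^\star\|+\big(2\sqrt{CK}+3\big)\sigma. \tag{16}$$

The bound is uniform over $L_\theta\in[0,1-q]$. For noise of bounded variance, the second term is a floor that does not depend on $N$. Under the affine envelope, (4) supplies a value of $\sigma$ that may depend on $N$. Without noise, (6) turns (16) into a bound on the last iterate.

*Proof.* We first show that the residual is small whenever the distance to $\theta^\star$ barely decreases, and then sum over the refreshes.

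*Step 1:* Translate so that $\theta^\star=0$. Put $y_n=T_{x_{\tau(n)}}(x_n)$ and

$$\Delta_n=p\|x_{\tau(n)}\|^2+q\|x_n\|^2-\|y_n\|^2\ge0.$$

Write $y_n=pu+qu'$ with $u=T_{x_{\tau(n)}}(0)/p$. Ass. 1 gives $\|u\|\le\|x_{\tau(n)}\|$ and $\|u'\|\le\|x_n\|$. The identity $\|y_n\|^2=p\|u\|^2+q\|u'\|^2-pq\|u-u'\|^2$ then yields $pq\|u-u'\|^2\le\Delta_n$. As $y_n-u=q(u'-u)$, this proves the first of

$$\|y_n-T_{x_{\tau(n)}}(0)/p\|\le\sqrt{q\Delta_n/p},\qquad \|y_n-T_0(x_n)/q\|\le\sqrt{p\Delta_n/q}.$$

The second follows by exchanging the roles of the two arguments.

Let $n=tK$ with $t\ge1$. Since $K\ge2$, steps $n-2$ and $n-1$ use the same target. Also, $T_0/q$ is nonexpansive. The two inequalities thus give

$$\begin{aligned}
\|y_{n-1}-y_{n-2}\|&\le\sqrt{q/p}\,\big(\sqrt{\Delta_{n-1}}+\sqrt{\Delta_{n-2}}\big),\\
\|y_n-y_{n-1}\|&\le\|x_n-x_{n-1}\|+\sqrt{p/q}\,\big(\sqrt{\Delta_n}+\sqrt{\Delta_{n-1}}\big).
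\end{aligned}$$

Now use $R(\theta_t)=\|y_n-x_n\|$, the relation $x_{i+1}=y_i+\varepsilon_i$ and the Cauchy–Schwarz inequality:

$$\begin{aligned}
R(\theta_t)&\le\sqrt{\tfrac qp\Delta_{n-2}}+\sqrt{\tfrac1{pq}\Delta_{n-1}}+\sqrt{\tfrac pq\Delta_n}+2e_{n-1}+e_{n-2}\\
&\le\sqrt{C\big(q\Delta_{n-2}+\Delta_{n-1}+q^{K-1}\Delta_n\big)}+2e_{n-1}+e_{n-2}.
\end{aligned} \tag{17}$$

*Step 2:* The errors are conditionally centered, so

$$\mathbb E\|x_{i+1}\|^2\le q\,\mathbb E\|x_i\|^2+p\,\mathbb E\|x_{\tau(i)}\|^2-\mathbb E\Delta_i+\sigma^2.$$

Unrolling this over one period gives

$$S_t:=\sum_{k<K}q^{K-1-k}\,\mathbb E\Delta_{tK+k}\le\mathbb E\|\theta_t\|^2-\mathbb E\|\theta_{t+1}\|^2+K\sigma^2.$$

The quantity under the last root in (17) has mean at most $C(S_{t-1}+S_t)$. By telescoping, $\sum_{t=1}^N(S_{t-1}+S_t)\le2\|\theta_0\|^2+4NK\sigma^2$. Minkowski's inequality applied to (17) gives (16). ∎

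### 2.3. Discussion

The closest result is [1, Thm. 1], which bounds the distance to the fixed point when $q+L_\theta<1$ and the noise is small enough. Our theorems use the same operator model and include its boundary. Our finite-time bounds concern the residual, since fixed points need not be unique there. Stabilization by a long period, as in [4, 6], relies on stability of the limit $K\to\infty$, which we do not assume. The spectral criteria of [5] treat a given linear problem with a constant period. The increasing periods of [7] are designed for discounted problems. On the boundary, rapid growth can fail: for $T_\theta(w)=qw-p\theta$ we have $\theta_{t+1}=(2q^{K_t}-1)\theta_t$, which does not converge if $\theta_0\ne0$ and $\sum_tq^{K_t}<1/2$.

The special case $T_\theta(w)=qw+pS(\theta)$, with $S$ nonexpansive, is the Krasnosel'skiĭ–Mann iteration with weights $1-q^{K_t}$. It includes synchronous tabular TD learning with a target network. In this case every bounded schedule works. Ishikawa [8] proved that the residual of a bounded orbit vanishes, and Borwein, Reich and Shafrir [9] identified its limit in general. The rate $t^{-1/2}$ in all norms is due to Baillon and Bruck [10] and Cominetti, Soto and Vaisman [11]. Thms. 1 and 2 obtain these conclusions from the two Lipschitz constants alone, and Thm. 1 identifies exactly what the schedule must supply in exchange. Thm. 2 and the residual statement of Thm. 1 for $P=\infty$ use only the triangle inequality, so they hold in any metric space. Maps satisfying Ass. 1 are called Prešić nonexpansive in [12], where fixed-point theorems are proved for them. We know of no earlier analysis of frozen-target iterations for this class.

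Several ideas in the proofs have precedents. That a persistent residual forces nearly straight stretches of trajectory is the idea behind [8, 16]. Here the stretches have a finite maximal length, and Steps 2 and 3 of Thm. 1 tie that length to the schedule and to the faces of the unit ball. Reading a distance recursion as a pursuit between two indices comes from [11]. There, linearity lets the indices move independently. Here they must share their coins, and the fluctuation comes from the schedule. Step 3 of Thm. 2 adapts a standard martingale hitting estimate [17, Ch. 17], and the slow rotation in Step 4 is a standard example (see [19]).

Our results concern the scheme (1) as it stands, and we claim no gain in oracle complexity over other algorithms. Anchoring the map $\theta\mapsto T_\theta(\theta)$ gives a noiseless rate $t^{-1}$ [20], and explicit averaging with vanishing weights tolerates more noise than (13) and (16) do [18, 19]. We also do not claim that $P>f$ is necessary for each individual norm.

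## 3. Examples

First take (5) with one action, two states that swap at every step, $Q=Q'$ and $q=1/2$. The error in the difference of the two values obeys

$$x_{n+1}=-\tfrac\gamma2(x_n+x_{\tau(n)})+\varepsilon_n,$$

where we take the reward noise $\varepsilon_n$ to be i.i.d. and centered, with variance $\sigma^2$. For $\gamma<1$, the stationary variance of $\theta_t$ is

$$\frac{\sigma^2}{1-\gamma^2}\quad(K=1),\qquad\qquad \frac{(4+\gamma^2)\,\sigma^2}{4-\gamma^2(1-\gamma)^2}\le\frac{80}{63}\,\sigma^2\quad(K=2).$$

One extra inner step thus reduces the steady-state error by an unbounded factor as $\gamma\to1$, although the floor in the bound of [1] does not depend on $K$. Since $R(x)=(1+\gamma)|x|$, no bound of the form (16) holds for $K=1$.

Next take (12) with $d=P=2$ and $q=1/2$, so that $T_\theta(w)=\frac12(-w_2-\theta_1,\ w_1+\theta_1)$. The outer maps for $K=1,2,3,4$ are

$$\begin{pmatrix}-\frac12&-\frac12\\1&0\end{pmatrix},\quad
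\begin{pmatrix}-1&0\\\frac14&-\frac14\end{pmatrix},\quad
\begin{pmatrix}-\frac58&\frac18\\0&0\end{pmatrix},\quad
\begin{pmatrix}-\frac12&0\\\frac3{16}&\frac1{16}\end{pmatrix}.$$

Their spectral radii are $1/\sqrt2$, $1$, $5/8$ and $1/2$. The period $K=2$ fails, and Thm. 1 guarantees that every larger period succeeds. Alternating the periods $1$ and $2$ gives $P=3$, and the product of the first two matrices indeed has spectral radius $1/\sqrt8$.

The same failure occurs within (5) for any constant period $K$. Take zero rewards, $\gamma=1$ and states indexed modulo $2K$. Let $Q$ send state $n+1$ to $n$, and let $Q'$ send it to $K\lfloor n/K\rfloor$. On value functions with $w(n+K)=-w(n)$, this operator is (12).

## 4. Conclusion

Without contraction slack, convergence of a frozen-target scheme depends on its refresh schedule. A bounded schedule works for every norm on $\mathbb R^d$ exactly when its cycle length exceeds $d$. Two inner steps suffice in the Euclidean norm, and random periods give the best possible order $t^{-1/2}$ in every norm. For a constant period $K>d$ in a general norm, we proved convergence but no rate, and the rate remains open.

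## References

[1] I. van der Werf, S. Rozada, and A. G. Marques, "A contraction framework for stochastic operators with bootstrapping: Application to TD learning," arXiv:2609.29961, 2026.

[2] V. Mnih et al., "Human-level control through deep reinforcement learning," *Nature*, vol. 518, 2015.

[3] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor, "TD convergence: An optimization perspective," *NeurIPS*, 2023.

[4] M. Fellows, M. Smith, and S. Whiteson, "Why target networks stabilise temporal difference methods," *ICML*, 2023.

[5] Z. Wu, A. Greenwald, and R. Parr, "A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning," *NeurIPS*, 2025.

[6] D. Lee, "Target updates may stabilize linear Q-learning: Periodic and soft dynamics," arXiv:2606.02645, 2026.

[7] S. Weissmann, T. Aach, B. Wille, S. Kassing, and L. Döring, "The role of target update frequencies in Q-learning," arXiv:2602.03911, 2026.

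[8] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proc. Amer. Math. Soc.*, vol. 59, 1976.

[9] J. Borwein, S. Reich, and I. Shafrir, "Krasnoselski–Mann iterations in normed spaces," *Canad. Math. Bull.*, vol. 35, 1992.

[10] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," *Lecture Notes Pure Appl. Math.*, vol. 178, 1996.

[11] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[12] V. Berinde and M. Păcurar, "An iterative method for approximating fixed points of Presić nonexpansive mappings," *Rev. Anal. Numér. Théor. Approx.*, vol. 38, 2009.

[13] Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, "Beyond the one-step greedy approach in reinforcement learning," *ICML*, 2018.

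[14] I. Singer, "On the set of the best approximations of an element in a normed linear space," *Rev. Math. Pures Appl.*, vol. 5, 1960.

[15] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[16] K. Goebel and W. A. Kirk, "Iteration processes for nonexpansive mappings," *Contemp. Math.*, vol. 21, 1983.

[17] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[18] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," *SIAM J. Control Optim.*, vol. 62, 2024.

[19] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846, 2026.

[20] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, 2017.
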